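# Asymptotically Optimal Genus for Almost-Isometric Embeddings of Graphs into Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, and Li embedded the vertices of any connected positively weighted graph with $n$ vertices and $m$ edges, with distortion $1+\varepsilon$, into a smooth closed surface in $\mathbb R^3$ of genus $m-n+1$. For an $n$-point metric space this uses about $n^2/2$ handles. We prove that the worst-case genus is $n^2/16+O(n^{2-1/30})$ for every distortion $1<D\le2$, and that it is $o(n^2)$ for $D>2$. For an individual graph, we lower the genus to the orientable genus of the graph, which is at most $(m-n+1)/2$, while still preserving routing and network coding costs within $1+\varepsilon$. This genus is optimal for every $K_4$-free graph with unit weights when $\varepsilon\le1/2$. Finally, every metric on $n\ge3$ points whose triangle inequalities are all strict embeds isometrically into a smooth closed surface in $\mathbb R^3$ of genus $\lceil(n-3)(n-4)/12\rceil$, and no smaller genus serves all such metrics.

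## I. Introduction

A positively weighted graph determines a finite metric, and every finite metric arises in this way. Embedding theory asks how complicated a geometric space must be in order to reproduce such a metric with a given distortion. For normed targets, complexity is usually measured by dimension. For closed surfaces the dimension is fixed, and the natural measure is the genus.

Liu, Li, and Li [1] showed that surfaces in $\mathbb R^3$ reproduce all finite metrics up to arbitrarily small error. They surround each edge of a graph by a thin tube, so that every independent cycle becomes a handle. The genus is $m-n+1$ for a connected graph with $n$ vertices and $m$ edges, and $(n-1)(n-2)/2$ for a general $n$-point metric. How many of these handles are needed?

For $D>1$, let $g_D(n)$ be the least integer such that every $n$-point metric space $(X,d)$ has a map $f$ into a smooth connected closed surface $M\subset\mathbb R^3$ of at most that genus with
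$$
d(x,y)\le d_M(f(x),f(y))\le D\,d(x,y),\qquad x,y\in X. \tag{1}
$$
We prove that
$$
g_D(n)=\frac{n^2}{16}+O(n^{2-1/30}),\qquad 1<D\le 2. \tag{2}
$$

There are two savings. The simpler one comes from drawing the graph on a surface without crossings and making the faces expensive to enter. For the complete graph this gives about $n^2/12$ handles. The second comes from letting shortest paths cross. A crossing can create a shortcut, and among the three ways of pairing four points, the metric may permit only one to cross. We show that however these permissions are distributed, almost all pairs of points can be arranged as sides and permitted diagonals of quadrangles that fit together into a surface. This yields the constant $1/16$. The complete bipartite graph shows that no further saving is possible.

Our contributions are as follows.

1. **The worst-case genus of finite metrics.** We prove (2). Its range is sharp, since $g_D(n)=o(n^2)$ for $D>2$.
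2. **Embeddings at the genus of the graph.** We replace $m-n+1$ by the orientable genus of the graph in both the embedding theorem and the cost-transfer theorem of [1]. This is optimal for each $K_4$-free graph with unit weights and each $1<D\le3/2$.
3. **Isometric embeddings.** For metrics on $n\ge3$ points with strict triangle inequalities, we remove the distortion and show that the worst-case genus is exactly $\lceil(n-3)(n-4)/12\rceil$.

Sections II and III cover earlier work and preliminaries. The results are stated in Section IV and their proofs are sketched in Section V. Section VI builds the surfaces, Section VII packs quadrangles, and Section VIII turns the packing into a graph of small genus. Section IX proves the lower bounds and treats distortion above two, and Section X concludes.

## II. Related Work

### A. Metric Embeddings into Surfaces

The closest work is [1]. Earlier, Cassorla [2] approximated compact length spaces by surfaces, and Ren [3] studied obstructions to isometric embeddings of graphs into manifolds. Sanki [4] studied the genus of hyperbolic surfaces carrying a rescaled metric graph. Realizations of finite metrics on manifolds are also considered in [5], in connection with the traveling salesman problem.

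Eppstein [6] realized equilateral sets on surfaces made of spheres and tubes, and bounded their size in terms of the genus. He also adjusted individual distances by placing bumps along shortest curves. Our isometric theorem is related to both ideas: the equilateral metric is its extremal example, and distances are tuned by local corrugations. Corrugations go back to Nash [7] and Kuiper [8], and are used in [1] to lengthen edges.

### B. Genus of Dense Graphs

The genera of complete and complete bipartite graphs were determined by Ringel and Youngs and by Ringel; see [9]. Rödl and Thomas [10] used hypergraph matchings to select the faces of embeddings of random graphs. Jing and Mohar [11] extended this method to dense graphs, where one must also control short cycles of faces around a vertex.

We follow this strategy, together with the principle of solving a fractional packing problem and then rounding it [12]. Balogh et al. [13] applied that principle to a clique decomposition problem whose extremal graph is also complete bipartite. Our packing problem differs in that the admissible faces are prescribed separately on every four-element set, and a face uses its diagonals as well as its sides.

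### C. Realizing Metrics by Graphs

A four-point metric is realized by a rectangle with four pendant edges. This is the classical description of its tight span [14], and it is our building block. Spanners [15] approximate any metric within a factor of $3$ using $O(n^{3/2})$ edges, so together with [1] they already give subquadratic genus for $D>3$. We locate the transition at $D=2$, using a Ramsey argument for monotone arrays of the kind studied in [16].

## III. Preliminaries

### A. Graphs and Surfaces

Graphs are finite and simple. For a connected graph $G=(V,E,c)$ with positive edge lengths $c_e$, we write $|G|$ for the metric graph and $d_G$ for its path metric. A *surface* is smooth, connected, closed, and orientable. Surfaces in $\mathbb R^3$ carry the induced intrinsic distance. A map satisfying (1) is a *$D$-embedding*. A metric is *strict* if $d(x,z)<d(x,y)+d(y,z)$ for all distinct $x,y,z$.

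Let $\gamma(G)$ be the orientable genus of $G$. We use the following facts from [9]. A *rotation system* assigns to each vertex $v$ a cyclic permutation $\rho_v$ of its neighbors. It determines a cellular orientable embedding of each component, in which a facial walk entering $v$ from $u$ continues to $\rho_v(u)$. Euler's formula gives $\gamma(G)\le(m-n+1)/2$ for connected $G$. Adding an edge raises the sum of the genera of the components by at most one. For $n\ge3$ and $a,b\ge2$,
$$
\gamma(K_n)=\left\lceil\frac{(n-3)(n-4)}{12}\right\rceil,\qquad
\gamma(K_{a,b})=\left\lceil\frac{(a-2)(b-2)}4\right\rceil. \tag{3}
$$

### B. Tools

**Theorem III.1 (Nash–Kuiper [7], [8]).** *Every closed orientable Riemannian surface $(\Sigma,h_1)$ has a $C^1$ embedding into $\mathbb R^3$ with induced metric $h_1$.*

Smooth maps are dense and embeddings are open in the $C^1$ topology. After approximating and slightly dilating, we therefore obtain for every $\delta>0$ a smooth embedding whose induced metric $h$ satisfies
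$$
h_1\le h\le(1+\delta)^2h_1. \tag{4}
$$

**Theorem III.2 (Molloy–Reed [17]; see [18, Theorem 2.1]).** *Let $\Delta$ be sufficiently large. Suppose that a $6$-uniform hypergraph has maximum degree at most $\Delta$, and that any two vertices lie in at most $\Delta^{2/3}$ common edges. Then its edges can be partitioned into at most $\Delta+\Delta^{17/18}\log^5\Delta$ matchings.*

We also use Chernoff's bound and four other classical results.

- *McDiarmid's inequality* [19]. If changing the $i$th of several independent variables changes $Z$ by at most $b_i$, then $\Pr(|Z-\mathbb EZ|\ge a)\le2\exp(-2a^2/\sum b_i^2)$.
- *The Poincaré–Miranda theorem* [20]. A continuous map $\Phi:[0,1]^m\to\mathbb R^m$ has a zero if, for each $i$, we have $\Phi_i\le0$ on the face $\theta_i=0$ and $\Phi_i\ge0$ on the face $\theta_i=1$.
- *The product Ramsey theorem* [21]. Given $s$ and $r$, if $N$ is large, then every $r$-coloring of $\binom{[N]}2\times\binom{[N]}2$ is constant on some $\binom I2\times\binom J2$ with $|I|=|J|=s$.
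- *The Kővári–Sós–Turán theorem* [22]. An $n$-vertex graph without $K_{N,N}$ has $O_N(n^{2-1/N})$ edges.

### C. Space Information Flow

We use the model of [1]. A scheme for a finite family $\mathcal D$ of unicast demands is a finite network whose nodes are placed in a metric space, with the terminals at their prescribed positions. Each link costs its bandwidth times the distance between its ends. The infimal costs of routing and of network coding are denoted by $\operatorname{Route}$ and $\operatorname{Code}$. For demands on $V$, each has the same value on $G$ as on $|G|$ [1, Lemma VIII.4]. This model is needed only for Corollary IV.3.

## IV. Main Results

### A. The Worst-Case Genus of Finite Metrics

**Theorem IV.1 (Worst-case genus).** *There is an absolute constant $C$ such that, for all $n\ge4$ and $1<D\le2$,*
$$
\left\lceil\frac{(\lfloor n/2\rfloor-2)(\lceil n/2\rceil-2)}4\right\rceil
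\le g_D(n)\le\frac{n^2}{16}+Cn^{2-1/30}.
$$
*In contrast, $\sup_{D>2}g_D(n)=o(n^2)$.*

The upper bound applies in particular to every connected positively weighted graph on $n$ vertices. It depends on neither $D$ nor the weights.

### B. Embeddings at the Genus of the Graph

**Theorem IV.2 (Embedding at the graph genus).** *Let $G=(V,E,c)$ be a connected positively weighted graph, let $g\ge\gamma(G)$ be an integer, and let $\varepsilon>0$. There are a surface $M\subset\mathbb R^3$ of genus $g$, a $(1+\varepsilon)$-Lipschitz map $\iota:|G|\to M$, and maps $\pi_t:M\to|G|$ for $0<t<1$, such that $\pi_t(\iota(v))=v$ for all $v\in V$ and*
$$
\int_0^1d_G(\pi_t(x),\pi_t(y))\,dt\le d_M(x,y),\qquad x,y\in M. \tag{5}
$$
*In particular, $f=\iota|_V$ is a $(1+\varepsilon)$-embedding.*

*If $G$ has unit weights and contains no $K_4$, then $(V,d_G)$ has no $3/2$-embedding into a Riemannian surface of genus less than $\gamma(G)$.*

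The maps $\pi_t$ need not be continuous. They replace the single nonexpansive projection of [1], which in general cannot exist at smaller genus (Remark VI.2). The averaged bound (5) is enough to transfer costs.

**Corollary IV.3 (Cost transfer).** *For these $M$ and $f$, and every finite demand family $\mathcal D$ on $V$,*
$$
\operatorname{Code}_G(\mathcal D)\le\operatorname{Code}_M(f\mathcal D)\le(1+\varepsilon)\operatorname{Code}_G(\mathcal D).
$$
*The same inequalities hold for $\operatorname{Route}$.*

### C. Isometric Embeddings

**Theorem IV.4 (Isometric embedding of strict metrics).** *Every strict metric on $n\ge3$ points embeds isometrically into a surface in $\mathbb R^3$ of genus $\lceil(n-3)(n-4)/12\rceil$. The equilateral metric on $n$ points embeds isometrically into no Riemannian surface of smaller genus.*

Some hypothesis is necessary here, because the metric of the star $K_{1,3}$ has no isometric embedding into a complete Riemannian manifold [1], [3].

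## V. Proof Overview

To prove Theorem IV.2, we draw $G$ on a surface and choose a Riemannian metric in which the edges have nearly their prescribed lengths, while moving away from the drawing is expensive. Theorem III.1 transfers this metric to $\mathbb R^3$. For Theorem IV.4, we make every edge slightly too short and corrugate it with an adjustable amplitude. The Poincaré–Miranda theorem then corrects all distances at once.

The upper bound in Theorem IV.1 is thereby reduced to realizing a metric by a graph of small genus, with extra vertices allowed. Any four points can be placed on the boundary of a disk that realizes their six distances, provided that a pairing with the largest distance sum forms the diagonals. If each side is shared by two disks, then a disk accounts for $2+4/2=4$ pairs. About $n^2/8$ disks would thus cover all pairs, and by Euler's formula each costs half a handle.

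The central step is a fractional packing of this kind for an arbitrary assignment of diagonals. We then round it with a hypergraph matching. Labels modulo $k$, imposed during the rounding, prevent the disks from closing up in short cycles around a point, which would cost additional handles.

The lower bounds come from showing that suitable minimizing geodesics cannot cross. Above distortion two, a star with $2t$ edges can serve $t^2$ pairs, and the genus becomes subquadratic.

## VI. Construction of the Surfaces

### A. Almost-Isometric Embeddings

Theorem IV.2 is trivial for a single vertex, so assume that $G$ has an edge. Draw $G$ without crossings on a surface $\Sigma$ of genus $g$. Take a ribbon neighborhood $R$ of the drawing, consisting of disjoint closed disks $B_v$ and disjoint bands $W_e\cong[0,1]\times[-1,1]$ attached along their ends. The vertex $v$ is drawn at $q_v\in B_v$. The edge $e=uv$ is a piecewise smooth arc $\lambda_e$ in the interior of $R$ that runs through $B_u$, along the midline of $W_e$, and through $B_v$.

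Orient each edge. Let $s_e:W_e\to[0,c_e]$ be a smooth nondecreasing function of the first coordinate, equal to $0$ near the initial end and to $c_e$ near the final end. Define $\pi:R\to|G|$ by sending $B_v$ to $v$ and using $s_e$ as the coordinate along $e$. Let $\omega$ be the smooth one-form on $R$ that equals $ds_e$ on $W_e$ and vanishes on the disks. For a piecewise smooth curve $\alpha$ in $R$, the length of $\pi\circ\alpha$ is $\int_\alpha|\omega|$.

Fix a smooth function $\psi:\Sigma\to[0,1]$ that equals $1$ on an open neighborhood $U$ of the drawing and whose support $S$ lies in the interior of $R$.

**Lemma VI.1 (A metric adapted to the drawing).** *For all $\Lambda,\varepsilon>0$, there is a smooth embedding $\phi:\Sigma\to\mathbb R^3$ whose induced metric $h$ satisfies $L_h(\lambda_e)\le(1+\varepsilon)c_e$ for every edge, and*
$$
|\xi|_h\ge|\omega(\xi)|+\Lambda|d\psi(\xi)| \tag{6}
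$$
*for every tangent vector $\xi$ at a point of $R$.*

*Proof.* By compactness, a large multiple $h_0$ of any Riemannian metric on $\Sigma$ satisfies (6). Choose a smooth $\chi:\Sigma\to[0,1]$, supported in $U$ and equal to $1$ on the drawing. For $\delta>0$, put
$$
h_1=\chi\,\omega^2+(1-\chi+\delta^2)h_0.
$$
Outside $U$ we have $h_1\ge h_0$. On $U$ we have $d\psi=0$ and $h_1\ge\omega^2$. Hence $h_1$ satisfies (6). Moreover, $L_{h_1}(\lambda_e)\le c_e+\delta L_{h_0}(\lambda_e)$. Take $\delta$ small and apply (4). ∎

*Proof of the existence statement in Theorem IV.2.* Apply the lemma with $\Lambda=\operatorname{diam}|G|$, and identify $\Sigma$ with $M=\phi(\Sigma)$. Let $\iota$ map each edge onto $\lambda_e$ at constant speed. Then $\iota$ is $(1+\varepsilon)$-Lipschitz.

Fix a vertex $v_0$. Set $\pi_t(x)=\pi(x)$ if $\psi(x)>t$, and $\pi_t(x)=v_0$ otherwise. Then $\pi_t(q_v)=v$. The left side of (5) defines a pseudometric $\bar d$ on $M$. It vanishes on pairs outside $S$, and for $x,y\in R$ it satisfies
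$$
\bar d(x,y)\le d_G(\pi(x),\pi(y))+\Lambda|\psi(x)-\psi(y)|.
$$
Any piecewise smooth curve splits into finitely many subarcs, each lying in the interior of $R$ or in $M\setminus S$. By (6), the length of each subarc is at least the $\bar d$-distance between its ends. Summing gives (5). Taking $x=q_u$ and $y=q_v$ in (5) shows that $f$ is noncontractive. ∎

*Proof of Corollary IV.3.* Moving the nodes of a scheme on $|G|$ by $\iota$ multiplies its cost by at most $1+\varepsilon$. Conversely, moving the nodes of a scheme on $M$ by $\pi_t$ gives a scheme for $\mathcal D$ on $|G|$. By (5), its cost averaged over $t$ is at most the original cost, so some $t$ does not increase the cost. Finally, optimal costs on $|G|$ and $G$ agree. ∎

**Remark VI.2.** Suppose that $G$ has unit weights and $\varepsilon<1$. Let $\iota:|G|\to M$ be $(1+\varepsilon)$-Lipschitz, and let $p:M\to|G|$ be nonexpansive with $p\circ\iota$ fixing $V$. Then $p\circ\iota$ sends each edge to a path of length less than $2$ with the same ends, so it is homotopic to the identity. Thus $p^*$ embeds $H^1(|G|;\mathbb R)$ in $H^1(M;\mathbb R)$. The cup product vanishes on the image, so the image has dimension at most the genus of $M$. A single projection therefore forces genus at least $m-n+1$.

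### B. Removing the Distortion

*Proof of the existence statement in Theorem IV.4.* Let $G$ be the complete graph on $X$, and write $d_e=d(x,z)$ for $e=xz$. Put $c_e=(1-\kappa)d_e$. Since $d$ is strict, we can choose $\kappa>0$ so small that
$$
\tfrac76c_e>d_e,\qquad c_{xy}+c_{yz}>d_{xz} \tag{7}
$$
for all edges $e$ and all distinct $x,y,z$. Apply Lemma VI.1 in genus $\gamma(K_n)$, with $\Lambda>\max_e d_e$ and with $(1+\varepsilon)(1-\kappa)<1$.

The set $S\cap W_e\cap\operatorname{supp}\omega$ is compact and lies in the interior of $W_e$. Choose a smooth function $\beta_e$ equal to $1$ on this set and supported in the interior of $W_e$. Let $\nu$ be a unit normal field along $\phi$. For $\theta\in[0,1]^E$, define
$$
\phi_\theta=\phi+\frac1N\sum_e\theta_e\beta_e\sin(Ns_e)\,\nu .
$$
For large $N$, all these maps are normal graphs inside a tubular neighborhood of $\phi(\Sigma)$, and hence smooth embeddings. Since $\nu$ is orthogonal to the image of $d\phi$, their induced metrics are
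$$
h_\theta=\tilde h_\theta+O(1/N),\qquad
\tilde h_\theta=h+\sum_e\theta_e^2\beta_e^2\cos^2(Ns_e)\,ds_e^2,
$$
uniformly in $\theta$. As $\tilde h_\theta\ge h$, lengths in $h_\theta$ and $\tilde h_\theta$ agree within a factor $1+O(1/N)$.

For $e=xz$, let $\Phi_e(\theta)=d_{h_\theta}(q_x,q_z)-d_e$. This is continuous in $\theta$. If $\theta_e=0$, then $\phi_\theta=\phi$ along $\lambda_e$, so $\Phi_e(\theta)<0$.

Now let $\theta_e=1$, and let $\alpha$ be a curve from $q_x$ to $q_z$. If $\alpha$ leaves $S$, then $\psi$ falls from $1$ to $0$ along it, so its $\tilde h_\theta$-length is at least $\Lambda$ by (6). Otherwise, the image of $\pi\circ\alpha$ contains a simple path from $x$ to $z$ in $G$. If this path has an intermediate vertex $y$, the length of $\alpha$ is at least $\int_\alpha|\omega|\ge c_{xy}+c_{yz}$. If the path is $e$ itself, then $s_e$ takes every value in $(0,c_e)$ along $\alpha$. By (6) and the choice of $\beta_e$, the length of $\alpha$ is then at least
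$$
\int_0^{c_e}\sqrt{1+\cos^2(Ns)}\,ds
\ge\int_0^{c_e}\left(1+\tfrac13\cos^2(Ns)\right)ds
=\tfrac76c_e-O(1/N).
$$
By (7) and the choice of $\Lambda$, all three bounds exceed $d_e$ by a fixed margin when $N$ is large. Hence $\Phi_e(\theta)>0$.

Fix such an $N$. The Poincaré–Miranda theorem gives $\theta$ with $\Phi(\theta)=0$, and $x\mapsto\phi_\theta(q_x)$ is the required isometric embedding. ∎

## VII. Packing Quadrangles with Prescribed Diagonals

This section makes no use of a metric. Suppose that in every four-element subset $Q$ of a finite set, one of the three partitions into two pairs has been designated. Those two pairs are the *diagonals* of $Q$, and the other four pairs are its *sides*.

### A. Fractional Packings

A *fractional packing* is a family of numbers $x_Q\ge0$ such that, for every pair $e$,
$$
\sum_{Q:\ e\text{ is a diagonal}}x_Q+\frac12\sum_{Q:\ e\text{ is a side}}x_Q\le1. \tag{8}
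$$
Summing (8) shows that on $k$ points the total weight is at most $\frac14\binom k2$. This bound is nearly attained for every designation.

**Lemma VII.1 (Nearly perfect fractional packing).** *For every designation of diagonals on $k\ge4$ points, there is a fractional packing of total weight at least $\frac14\binom{k-2}2$.*

*Proof.* By linear programming duality, it suffices to prove that $\sum_ew_e\ge\binom{k-2}2$ whenever $w\ge0$ satisfies
$$
\sum_{e\subset Q}w_e+\sum_{e\text{ a diagonal of }Q}w_e\ge8\qquad\text{for all }Q. \tag{9}
$$
We show that some point $u$ has weighted degree $\sum_{v\ne u}w_{uv}\ge k-3$. Deleting this point and repeating then gives total weight at least $(k-3)+\dots+1=\binom{k-2}2$.

Suppose instead that all weighted degrees are less than $k-3$. Then $\mu=\min_e w_e<1$. Replace $w$ by $(w-\mu)/(1-\mu)$. This preserves nonnegativity, and it preserves (9), whose left side has eight terms. It divides each negative quantity $\sum_{v\ne u}(w_{uv}-1)$ by $1-\mu$, so it increases no degree. We may thus name two points $1,2$ with $w_{12}=0$.

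Choose a third point, called $3$, that minimizes $w_{1v}+w_{2v}$ over $v\ne1,2$. Write
$$
a=w_{13},\qquad b=w_{23},\qquad\sigma=a+b,
$$
where $a\ge b$ without loss of generality. For each of the remaining $k-3$ points $v$, write
$$
a'=w_{1v},\qquad b'=w_{2v},\qquad c'=w_{3v}.
$$
Each of $a',b',c'$ has average less than $1$ over these points. Also $a'+b'\ge\sigma$ for every $v$, and hence $\sigma<2$.

Depending on the designation, the left side of (9) for $Q=\{1,2,3,v\}$ is one of
$$
\begin{aligned}
F_1&=a+b+a'+b'+2c',\\
F_2&=2a+b+a'+2b'+c',\\
F_3&=a+2b+2a'+b'+c'.
\end{aligned}
$$
We find a point $v$ for which all three are less than $8$.

If $\sigma\le1$, choose $v$ with $a'+b'+c'<3$. Then each $F_j\le2\sigma+2(a'+b'+c')<8$.

If $1<\sigma<2$, put $\tau=\max\{0,a-1\}$, so that $0\le\tau\le\sigma-1<1$. By averaging, choose $v$ with
$$
2a'+(2+\tau)b'+c'<5+\tau.
$$
Using $a'+b'\ge\sigma$ and $a'+\tau b'\ge\tau\sigma$, we obtain
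$$
\begin{aligned}
F_1&<\sigma+10+2\tau-3(a'+b')\le10+2\tau-2\sigma\le8,\\
F_2&<2a+b+5+\tau-\tau\sigma,\\
F_3&<a+2b+5+\tau.
\end{aligned}
$$
When $a\le1$, we have $\tau=0$ and $b\le1$, so the last two right sides are at most $8$. When $a>1$, they equal $8-(2-a)(2-\sigma)$ and $4+2\sigma$, and both are less than $8$. In every case (9) is contradicted. ∎

For rounding, the individual weights must be small.

**Lemma VII.2 (Spreading the weights).** *Let $4\le k\le n$. Every designation on $n$ points has a fractional packing with $x_Q\le k^2/n^2$ for all $Q$ and*
$$
\sum_Qx_Q\ge\frac14\binom n2\left(1-\frac4k\right).
$$

*Proof.* Take a packing from Lemma VII.1 on each $k$-element subset. Add these packings and divide by $\binom{n-2}{k-2}$, the number of subsets containing a given pair. The result satisfies (8). Each weight in each summand is at most $1$, so
$$
x_Q\le\binom{n-4}{k-4}\Big/\binom{n-2}{k-2}=\frac{(k-2)(k-3)}{(n-2)(n-3)}\le\frac{k^2}{n^2}.
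$$
The total weight is at least $\frac14\binom n2\binom{k-2}2/\binom k2$, and $\binom{k-2}2/\binom k2\ge1-4/k$. ∎

### B. Integral Packings

A *quadrangle* is a cyclic ordering $(v_1v_2v_3v_4)$ of a four-element set whose designated diagonals are $v_1v_3$ and $v_2v_4$. Each four-element set supports two quadrangles, which are reverses of each other. The *arcs* of a quadrangle are the ordered pairs $(v_i,v_{i+1})$, with indices modulo $4$.

A *packing* is a set of quadrangles in which no arc occurs twice, and in which a diagonal of one member is neither a diagonal nor a side of another. It is *$k$-graded* if the ordered pairs can be given labels $\ell(u,v)\in\mathbb Z_k$ so that every member satisfies
$$
\ell(v_i,v_{i+1})=\ell(v_i,v_{i-1})+1,\qquad i=1,2,3,4. \tag{10}
$$

**Lemma VII.3 (Graded packing).** *Let $n$ be sufficiently large and let $k=\lfloor n^{1/30}\rfloor$. Every designation on $n$ points has a $k$-graded packing with at least $n^2/8-O(n^2/k)$ members. The threshold for $n$ and the implied constant are absolute.*

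*Proof.* Take $x$ from Lemma VII.2. Let $\alpha_e\in[0,1]$ be the first sum in (8), and put $p_e=(k\alpha_e+1)/(k+2)$. Then
$$
\min\{p_e,1-p_e\}\ge\frac1{2k},\qquad
\max\left\{\frac{\alpha_e}{p_e},\frac{1-\alpha_e}{1-p_e}\right\}\le1+\frac2k. \tag{11}
$$
Color each pair $e=uv$ red with probability $p_e$ and blue otherwise, and choose $\ell(u,v)$ and $\ell(v,u)$ uniformly in $\mathbb Z_k$. Make all these choices independently. We call the color and the two labels the *data* at $e$.

A quadrangle is *good* if its diagonals are red, its sides are blue, and (10) holds. The four equations in (10) involve disjoint pairs of labels. The two quadrangles on $Q$ are therefore good with the same probability $P_Q\ge k^{-4}(2k)^{-6}$. Give a good quadrangle $q$ on $Q$ the weight
$$
y_q=\frac{x_Q}{2P_Q}\le\frac1T,\qquad\text{where }T=\frac{n^2}{32k^{12}},
$$
and give all other quadrangles weight zero.

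Form a $6$-uniform hypergraph whose vertices are the red pairs and both orientations of the blue pairs. Each good quadrangle gives a hyperedge, consisting of its two diagonals and its four arcs. The *load* of a vertex is the total weight of the hyperedges containing it.

*Expected loads.* Condition on the data at a pair $e$. The probability of (10) remains $k^{-4}$, because each equation still contains an unconditioned label. If $e$ is red, its expected load is $\alpha_e/p_e$. Suppose that $e$ is blue. For each $Q$ with side $e$, a given orientation of $e$ belongs to exactly one of the two quadrangles on $Q$. By (8), that orientation has expected load at most $(1-\alpha_e)/(1-p_e)$. By (11), all these expectations are at most $1+2/k$.

*Concentration.* Changing the data at another pair $e'$ changes a load at $e$ by at most $2n/T$ if $e'$ meets $e$, and by at most $2/T$ otherwise. The squares of these bounds sum to $O(n^3/T^2)=O(k^{24}/n)$. By McDiarmid's inequality, the load exceeds $1+3/k$ with probability $\exp(-\Omega(n/k^{26}))$. This permits a union bound over all pairs.

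The total weight has expectation $\sum_Qx_Q$, and the data at one pair affect it by at most $n^2/T=32k^{12}$. It therefore deviates from its expectation by more than $n^2/k$ with probability $\exp(-\Omega(n^2/k^{26}))$. Fix data for which all loads are at most $1+3/k$ and the total weight is at least $n^2/8-O(n^2/k)$.

*Rounding.* Keep each good quadrangle $q$ independently with probability $Ty_q$. Since $T\ge n^{8/5}/32$, Chernoff's bound gives an outcome with maximum degree at most $\Delta=(1+4/k)T$ and with at least $T(n^2/8-O(n^2/k))$ hyperedges.

Two vertices of a common hyperedge come from different unordered pairs, so together they involve at least three points. They consequently lie in at most $2n\le\Delta^{2/3}$ common hyperedges. By Theorem III.2, the hyperedges split into at most
$$
\Delta+\Delta^{17/18}\log^5\Delta\le(1+1/k)\Delta
$$
matchings. The largest has at least $n^2/8-O(n^2/k)$ members. It is a packing because diagonals are red and sides are blue, and $\ell$ makes it $k$-graded. ∎

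## VIII. Realizing a Metric by a Graph of Small Genus

Let $(X,d)$ be an $n$-point metric space. In each four-element subset, designate as diagonals a pairing with the largest sum of distances, breaking ties arbitrarily. In this section we temporarily allow edges of length zero.

For a quadrangle $q=(v_1v_2v_3v_4)$, let $H_q$ consist of a cycle $z_1z_2z_3z_4$ on four new vertices, together with the edges $v_iz_i$. Writing $d_{ij}=d(v_i,v_j)$, assign the lengths
$$
\begin{aligned}
c(v_iz_i)&=\tfrac12\,(d_{i-1,i}+d_{i,i+1}-d_{i-1,i+1}),\\
c(z_iz_{i+1})&=\tfrac12\,(d_{13}+d_{24}-d_{i-1,i}-d_{i+1,i+2}).
\end{aligned}
$$

**Lemma VIII.1 (Four-point realization [14]).** *These lengths are nonnegative, and $d_{H_q}(v_i,v_j)=d_{ij}$ for all $i,j$.*

*Proof.* Nonnegativity follows from the triangle inequality and the choice of diagonals. Opposite edges of the cycle have equal length. Hence $v_iz_iz_{i+1}v_{i+1}$ and $v_iz_iz_{i+1}z_{i+2}v_{i+2}$ are shortest paths. Their lengths add up to $d_{i,i+1}$ and $d_{i,i+2}$, respectively. ∎

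**Theorem VIII.2 (Exact realization by a graph).** *Every $n$-point metric space $(X,d)$ is realized exactly on a subset of the vertices of a connected graph $H$ with nonnegative edge lengths and*
$$
\gamma(H)\le n^2/16+O(n^{2-1/30}).
$$

*Proof.* For bounded $n$, use the complete graph. Otherwise take a $k$-graded packing $\mathcal P$ from Lemma VII.3, and let $F=|\mathcal P|$. Exactly $2F$ pairs are diagonals of its members. Among the other pairs, let $m_j$ count those that are sides of exactly $j$ members, for $j=0,1,2$. Then $m_1+2m_2=4F$ and $2F+m_0+m_1+m_2=\binom n2$. It follows that
$$
m_0+\frac{m_1}2=\binom n2-4F=O(n^2/k),\qquad F\le\frac{n^2}8. \tag{12}
$$

Let $H_0$ be the union of the graphs $H_q$ for $q\in\mathcal P$, which share only points of $X$. Obtain $H$ by adding any missing points of $X$, and an edge of length $d(u,v)$ for each of the $m_0$ unused pairs $uv$. By Lemma VIII.1, every pair in $X$ is joined by a path of the correct length. Conversely, a path between points of $X$ splits at its visits to $X$ into added edges and paths inside single graphs $H_q$. The triangle inequality thus gives $d_H=d$ on $X$.

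We now choose a rotation system for $H_0$. At the vertex $z_i$ of $H_q$, use the cyclic permutation $(v_i\ z_{i+1}\ z_{i-1})$. Then $z_4z_3z_2z_1$ bounds a face, and each walk $v_iz_iz_{i+1}v_{i+1}$ is part of a facial walk.

The neighbors of a point $v\in X$ in $H_0$ correspond to the members of $\mathcal P$ containing $v$. For two such members, draw an arrow $q\to_vq'$ if, for some $u$, the arc $(u,v)$ belongs to $q$ and the arc $(v,u)$ belongs to $q'$. No arc occurs twice, so the arrows at $v$ form disjoint directed paths and cycles.

Give $q$ the value $\ell(v,u)$, where $u$ precedes $v$ in $q$. By (10) applied to $q'$, this value drops by one along each arrow $q\to_vq'$. Every cycle of arrows therefore has length divisible by $k$. Since there are $4F$ incidences between points and members, there are at most $4F/k$ cycles in total. Delete one arrow from each cycle. At each $v$, concatenate the resulting paths into a single cyclic permutation, and use it as the rotation at $v$.

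Consider one of the $m_2$ pairs $uv$ that occur twice as a side, with $(u,v)$ in $q$ and $(v,u)$ in $q'$. If both arrows $q\to_vq'$ and $q'\to_uq$ were retained, then the walk from $u$ to $v$ in $H_q$ and the walk from $v$ to $u$ in $H_{q'}$ together bound a hexagonal face. Each deleted arrow affects only one pair. The number of faces is therefore at least
$$
F+m_2-\frac{4F}k=3F-\frac{m_1}2-\frac{4F}k.
$$

Suppose that $H_0$ contains $n_0\le n$ points of $X$. It has $n_0+4F$ vertices, $8F$ edges, and at most $n_0$ components. By Euler's formula, the sum $g_0$ of the genera of the resulting surfaces satisfies
$$
2g_0\le2n_0-(n_0+4F)+8F-\left(3F-\frac{m_1}2-\frac{4F}k\right)
\le n+F+\frac{m_1}2+\frac{4F}k.
$$
Adding the remaining edges and using (12), we conclude that
$$
\gamma(H)\le g_0+m_0\le n^2/16+O(n^2/k).\qquad∎
$$

*Proof of the upper bound in Theorem IV.1.* Let $D>1$, and take $H$ from Theorem VIII.2. Increase every edge length by a sufficiently small positive number. All lengths are then positive, and $d\le d_H\le\sqrt D\,d$ on $X$. Apply Theorem IV.2 to $H$ with $g=\gamma(H)$ and $1+\varepsilon=\sqrt D$. ∎

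## IX. Lower Bounds and the Threshold at Distortion Two

### A. Geodesics That Cannot Cross

**Lemma IX.1 (Geodesic drawings).** *Let $G$ be a connected graph with unit weights whose vertex set has a $D$-embedding into a Riemannian surface $M$. Then $M$ has genus at least $\gamma(G)$ in each of the following cases:*

1. *$D=1$;*
2. *$D\le3/2$ and $G$ contains no $K_4$;*
3. *$D\le2$ and $G$ is bipartite.*

*Proof.* Identify the vertices with their images, and draw every edge as a minimizing geodesic. We show that this drawing has no crossings.

The geodesic of an edge $ab$ contains no third vertex $w$. Otherwise $d_G(a,w)+d_G(w,b)\le D$, whereas this sum is at least $2$, and at least $3$ when $G$ is bipartite.

Suppose that the geodesics of distinct edges $ab$ and $a'b'$ share an interior point $x$. If they were tangent at $x$, they would coincide in each direction until one of them reached a vertex. By the preceding paragraph, that vertex would be an end of both, and the two edges would be equal. They therefore meet transversally.

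Switching from one geodesic to the other at $x$ produces curves with corners, which are not minimizing. For either labeling of the ends of the second edge, we get
$$
d_M(a,a')+d_M(b,b')<d_M(a,b)+d_M(a',b')\le2D. \tag{13}
$$
If the edges share a vertex, label them so that $a=b'$. The two sides of the strict inequality are then equal, which is impossible. So the four vertices are distinct, and $d_G(a,a')+d_G(b,b')<2D$ for both labelings.

In case 1, this says that a sum of two positive integers is less than $2$. In case 2, it makes the four vertices pairwise adjacent. In case 3, choose the labeling with $a$ and $a'$ in the same class of the bipartition, so that the sum is at least $4$. Each case gives a contradiction. ∎

Together with (3), case 1 applied to $K_n$ completes the proof of Theorem IV.4. Case 2 completes the proof of Theorem IV.2. Case 3 applied to $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$ gives the lower bound in Theorem IV.1.

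### B. Distortion Greater than Two

**Lemma IX.2 (A star serving many pairs).** *For every $t\ge2$ there is $N$ with the following property. Any two disjoint $N$-element subsets of a metric space contain $t$-element subsets $A$ and $B$, respectively, for which there is a function $r:A\cup B\to(0,\infty)$ with*
$$
\begin{aligned}
r(u)+r(v)&\ge d(u,v)&&(u,v\in A\cup B),\\
r(a)+r(b)&\le2d(a,b)&&(a\in A,\ b\in B).
\end{aligned}
$$

*Proof.* Enumerate the two sets and write $d_{ij}=d(a_i,b_j)$. For $i<i'$ and $j<j'$, color $(\{i,i'\},\{j,j'\})$ by the truth values of $d_{ij}\le d_{ij'}$ and $d_{ij}\le d_{i'j}$. Take a large monochromatic subarray and discard its last row and column. After reversing the order of the rows or columns if necessary, $d_{ij}$ is nondecreasing in both indices.

Apply the product Ramsey theorem again, now coloring by the truth value of
$$
d_{i'j'}\le d_{i'j}+d_{ij'}\qquad(i<i',\ j<j'). \tag{14}
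$$
This gives a monochromatic subarray, which we index by $\{0,\dots,t\}^2$. If (14) failed throughout it, monotonicity would give
$$
d_{22}>d_{21}+d_{12}>d_{20}+d_{01}+d_{12}\ge d_{20}+d_{00}+d_{02}.
$$
This contradicts the triangle inequality along $a_2,b_0,a_0,b_2$. Hence (14) holds throughout.

Take $A=\{a_1,\dots,a_t\}$ and $B=\{b_1,\dots,b_t\}$, and set $r(a_i)=d_{i0}$ and $r(b_j)=d_{0j}$. For pairs within $A$ or within $B$, the required bound is the triangle inequality through $b_0$ or $a_0$. For the other pairs, (14) and monotonicity give $d_{ij}\le d_{i0}+d_{0j}\le2d_{ij}$. ∎

*Proof of the last statement in Theorem IV.1.* Fix $t\ge2$ and the corresponding $N$. Initially call every pair in $X$ unserved. While the graph of unserved pairs contains $K_{N,N}$, apply Lemma IX.2 to its two classes. Add a new vertex joined to each $u\in A\cup B$ by an edge of length $r(u)$, and mark the $t^2$ pairs between $A$ and $B$ as served.

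This creates at most $n^2/(2t^2)$ stars, with at most $n^2/t$ edges in total. By the Kővári–Sós–Turán theorem, $O_N(n^{2-1/N})$ pairs remain unserved. Join each of them by an edge of its own length.

The resulting connected graph $H$ satisfies $d\le d_H\le2d$ on $X$, and its genus is at most its number of edges. Theorem IV.2 gives
$$
\sup_{D>2}g_D(n)\le n^2/t+O_N(n^{2-1/N}).
$$
Since $t$ is arbitrary, the left side is $o(n^2)$. ∎

## X. Conclusion

The worst-case genus of $n$-point metrics has three regimes. For isometric embeddings of strict metrics it is exactly $\lceil(n-3)(n-4)/12\rceil$. For arbitrary metrics and distortion $1<D\le2$ it is $(1/16+o(1))n^2$, and for $D>2$ it is $o(n^2)$. For a given weighted graph, its orientable genus suffices to preserve both distances and communication costs within a factor $1+\varepsilon$.

We leave three questions open. First, for large $n$ and $1<D\le2$, is the lower bound in Theorem IV.1 exact? Second, what is the order of $g_D(n)$ for $2<D<3$? Third, our surfaces come with no bounds on curvature or reach. How does the required genus change when such bounds are imposed?
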